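\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dF}{d_{\mathcal{F}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
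\newcommand{\eps}{\varepsilon}
\newcommand{\Dz}{\Delta_0}

\title{Learnable Distribution Classes are Privately Learnable\\ Unless the Metric Can Hide a Key}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ashtiani's conjecture, recently proved for total variation distance, says that every learnable class of distributions is learnable under $(\eps,\delta)$-differential privacy. We determine the bounded integral probability metrics on a countable domain for which it holds. If a parameter that we call the \emph{hiding dimension} is finite, the conjecture holds and polynomial sample complexity is preserved. Otherwise, there is a class, learnable to every error $\alpha$ from $O(1/\alpha^2)$ samples, that is privately learnable only if the class of \emph{all} distributions is. The same construction refutes the conjecture for Wasserstein distance on the real line.
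\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that every distribution in a class $\cH$ can be estimated to error $\alpha$ from a number of samples that depends only on $\alpha$. Is this still possible if the estimator must be differentially private~\cite{DMNS06}? Ashtiani conjectured that it is, with error measured in total variation distance~\cite{Ash22}. Bun, Kamath, Mouzakis, and Singhal~\cite{BKMS24} found a class that is learnable to one constant error but not privately learnable to that error. They asked for a counterexample that is learnable to every error. Afzali et al.~\cite{AAB26} then showed that none exists, so the conjecture is true.

Their proof depends on the metric. It learns the target so accurately that a whole dataset drawn from the estimate can be coupled with a real one. No such coupling follows from closeness in Wasserstein distance, in maximum mean discrepancy, or on a workload of queries, although these are common measures of quality for synthetic data. Like total variation, they are all \emph{integral probability metrics}~\cite{Mul97}: for some family $\cF$ of test functions on the domain $\cX$,
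\[
\dF(P,Q)=\sup_{f\in\cF}\,\bigl|\E_P f-\E_Q f\bigr|.
\]
This leads to the following question.

\begin{question}\label{q:main}
For which $\cF$ is every class that is learnable in $\dF$ also privately learnable in $\dF$?
\end{question}

Answers are known at two extremes. When $\cF$ contains all $[0,1]$-valued functions, $\dF$ is total variation and the implication holds. When $\cF$ is a set system of finite VC dimension, all distributions are learnable, and the implication holds exactly when $\cF$ has finite Littlestone dimension~\cite{BNSV15,ALMM19,BLM20,GGKM21}. Thus it holds for point functions, fails for intervals, and holds again for arbitrary sets.

We answer Question~\ref{q:main} for every family of $[0,1]$-valued functions on a countable domain. The answer depends on how many bits can be written into a sample without the metric noticing.

\begin{definition}\label{def:hd}
The \emph{hiding dimension} $h$ of $\cF$ is the supremum of the integers $d\ge1$ for which there are $2^d$ distributions with disjoint supports and pairwise $\dF$-distances at most $1/\sqrt d$.
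\end{definition}

For example, total variation has $h=1$. Wasserstein distance on an interval has $h=\infty$, as point masses at nearby points show.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
For every $\cF$, one of the following holds.
\begin{enumerate}
\item $h<\infty$, and every learnable class is privately learnable.
\item $h=\infty$, and there is a class $\cH^*$, learnable from $O(1/\alpha^2)$ samples, that is privately learnable only if the class of all distributions on $\cX$ is.
\end{enumerate}
Both reductions preserve polynomial sample complexity.
\end{theorem}

So the conjecture holds for $\dF$ if and only if $h<\infty$ or it holds for the trivial reason that everything is privately learnable. The overhead in the first case is polynomial in $h$, and we show that polynomial dependence is necessary. The theorem has the following consequences (Section~\ref{sec:final}).
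\begin{itemize}
\item For Wasserstein distance on $\mathbb R$, there is a counterexample of the strong kind that~\cite{BKMS24} asked for. On $[0,1]^s$, privacy can raise the sample complexity from $O(1/\alpha^2)$ to $\Omega((c/\alpha)^{s/2})$.
\item For a set system, the conjecture holds exactly when the hiding dimension or the Littlestone dimension is finite.
\item Among metrics invariant under translations and dilations, those equivalent to total variation are the only ones for which the conjecture holds nontrivially.
\item If each record carries an extra attribute that the error measure ignores, the theorem of~\cite{AAB26} survives when the attribute has boundedly many bits, and fails otherwise.
\end{itemize}

The second case builds on the trapdoor construction of~\cite{BKMS24}, which mixes a distribution that is hard to learn with a ``key'' that helps to identify it. Their key is itself unlearnable, so it must have small weight, and the class is learnable only down to that weight. We give the key constant weight and write it in an alphabet of distributions that the metric can barely tell apart. Such a key can also carry a whole batch of samples from an arbitrary distribution, which is what makes $\cH^*$ as hard as the class of all distributions.

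The first case says that these keys are the only obstruction. Its main step is Lemma~\ref{lem:envelope}. If large alphabets cannot be hidden at one scale, then for every $\eta>0$, all distributions in a small enough $\dF$-ball lie below a single measure of bounded mass, up to an excess of $\eta$. We run the non-private learner on all datasets, weighted by this measure, and privately select one of its outputs.

All results concern sample complexity and not running time. The classification is for countable domains. The counterexamples remain valid when such a domain is viewed as a subset of $\mathbb R^s$.

\paragraph{Related Work.}
The closest works are~\cite{BKMS24} and~\cite{AAB26}. From the latter we take the idea of learning to higher accuracy and then rerunning the learner on synthetic data. For total variation itself, their theorem covers standard Borel domains and has a better bound than ours. Our private learner follows the subsample-and-aggregate approach~\cite{NRS07}. Its selection step is a version for measures of the choosing and sparse selection mechanisms~\cite{BNS13,GKM20}, and filtered lists of candidates were used for private density estimation in~\cite{AAL24}. The proof of Lemma~\ref{lem:envelope} is a quantitative form of the Kadec--Pe\l czy\'nski idea of splitting functions into uniformly integrable and disjointly supported parts~\cite{KP62}. Lemma~\ref{lem:amplify} is a variant of the known passage from privacy to replicability and back~\cite{BGH23,KKMV23}. Private synthetic data in Wasserstein distance on compact spaces is studied in~\cite{BSV22}.

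\section{Preliminaries}

\textbf{General Notation.}
Throughout, $\cX$ is a countable set with at least two points, and $\cF$ is a nonempty family of functions $\cX\to[0,1]$ with hiding dimension $h$. We write $\Delta(S)$ for the set of distributions on $S$. We identify a measure $\nu$ with its mass function and write $\nu_+$ for its positive part. The distance $\dF$ comes from the seminorm $\sup_{f\in\cF}|\sum_x\nu(x)f(x)|$, which is at most $\|\nu\|_1$. Also $\dF\le\TV$. The closed $\dF$-ball is denoted by $\cB(P,r)$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\poly(\cdot)$ are absolute.

Let $\Dz\subseteq\Delta(\cX)$ be the set of finitely supported distributions with rational masses. It is countable and dense in total variation. Learners have outputs in $\Dz$. Rounding any other output costs an arbitrarily small error, and we do it without comment.

A \emph{learner for $\cH$ with error $\alpha$} takes $n\ge1$ independent samples from any $D\in\cH$ and outputs a member of $\cB(D,\alpha)$ with probability at least $0.9$. It may be randomized and improper. The class is \emph{learnable} with sample complexity $n(\cdot)$ if for each $\alpha\in(0,1)$ it has such a learner with $n(\alpha)$ samples.

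Points $x_1,\dots,x_v$ are \emph{$\beta$-shattered} if there are reals $s_1,\dots,s_v$ such that, for every $\sigma\in\{\pm1\}^v$, some $f\in\cF$ has $\sigma_i(f(x_i)-s_i)\ge\beta$ for all $i$. The supremum of such $v$ is denoted by $\fat_\beta$. Standard facts are collected in Appendix~\ref{sec:facts}.

\begin{definition}[Differential privacy~\cite{DMNS06}]
A mechanism $M$ is $(\eps,\delta)$-DP if $\PP[M(S)\in E]\le e^\eps\,\PP[M(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one entry.
\end{definition}

We always take $0<\eps\le1$ and $0<\delta\le1/2$. The guarantee is preserved by post-processing. It is also preserved if each input entry of $M$ is computed, with fresh randomness, from its own block of the data.

We call a mechanism on $n$ entries \emph{private} if it is $(1,c_0/n)$-DP. Here $c_0\le10^{-8}$ is a positive absolute constant, fixed in Lemma~\ref{lem:cube}. A class is \emph{privately learnable} if it has a private learner for every $\alpha$. This choice of parameters is immaterial: by Lemma~\ref{lem:amplify}, a private learner with error $\alpha$ gives an $(\eps,\delta)$-DP learner with error $3\alpha$ and $O(n^2\log(1/\delta)/\eps)$ samples. Conversely, learners whose sample size is polylogarithmic in $1/\delta$ are private once $\delta$ is small enough.

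\section{The Constructions and Proofs}

We first construct the hard classes and prove lower bounds for them (Section~\ref{sec:trap}). We then give the private learner for finite $h$ (Section~\ref{sec:upper}), and show that private learners for $\cH^*$ can be used to learn all distributions (Section~\ref{sec:complete}). The main theorem is assembled in Section~\ref{sec:final}.

\subsection{Trapdoors with Hidden Keys}\label{sec:trap}

A \emph{trapdoor} consists of a finite alphabet $Z$, a family $\cK\subseteq\Delta(Z)$, and finitely supported \emph{payloads} $T_z\in\Delta(\cX)$ for $z\in Z$. A \emph{key of width $r>0$} for it consists of distributions $R_z\in\Delta(\cX)$, $z\in Z$, at pairwise $\dF$-distance at most $r$. Their supports must be disjoint from each other and from those of the payloads. For $\kappa\in\Delta(Z)$, put
\[
T_\kappa=\sum_z\kappa(z)T_z,\qquad R_\kappa=\sum_z\kappa(z)R_z,\qquad D_\kappa=\tfrac12T_\kappa+\tfrac12R_\kappa .
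\]
The associated class is $\{D_\kappa:\kappa\in\cK\}$. A sample from $D_\kappa$ falls in the support of the key with probability $1/2$, and in that case it reveals a sample from $\kappa$. An optimal coupling of $\kappa$ and $\kappa'$ gives
\begin{equation}\label{eq:key}
\dF(R_\kappa,R_{\kappa'})\le r\,\TV(\kappa,\kappa').
\end{equation}
We call the trapdoor \emph{parametric} if, for each $m\ge1$, some estimator given $m$ samples from any $\kappa\in\cK$ finds $T_\kappa$ to error $25/\sqrt m$ with probability at least $0.98$.

\begin{lemma}\label{lem:decode}
Suppose that $\{D_\kappa:\kappa\in\cK\}$ has a private learner with error $\alpha$ and $n$ samples. Then a private mechanism, given $n$ samples from any $\kappa\in\cK$, estimates $T_\kappa$ to error $4\alpha+3r$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Replace each input $z$ by a sample from $\frac12(T_z+R_z)$, and run the learner to get $\widehat D$. Fix $z_0\in Z$. Output the first $\widehat T\in\Dz$, in a fixed enumeration, with
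\[
\dF\bigl(\widehat D,\tfrac12(\widehat T+R_{z_0})\bigr)\le\alpha+r,
\]
or a default if there is none. This mechanism is private, and the learner receives samples from $D_\kappa$. By~\eqref{eq:key}, $D_\kappa$ is within $r/2$ of $\frac12(T_\kappa+R_{z_0})$. So if the learner succeeds, then $\widehat T$ exists by density of $\Dz$, and $\frac12\dF(\widehat T,T_\kappa)\le(\alpha+r)+(\alpha+r/2)$.
\end{proof}

We use two kinds of trapdoor. The first is the one in~\cite{BKMS24}.

\paragraph{Cube trapdoors.}
Fix $2d$ distinct points $x_{j,b}\in\cX$, for $1\le j\le d$ and $b\in\{0,1\}$. Let $Z=\{0,1\}^d$, and let $T_z$ be uniform on $\{x_{j,z_j}:j\le d\}$. Write $\kappa_p$ for the product distribution on $Z$ with mean $p$, and let $\cK=\{\kappa_p:p\in[\frac13,\frac23]^d\}$. Then
\begin{equation}\label{eq:cube}
\dF(T_{\kappa_p},T_{\kappa_q})\le\TV(T_{\kappa_p},T_{\kappa_q})=\|p-q\|_1/d .
\end{equation}
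The empirical mean of $m$ samples has $\E\|\widehat p-p\|_1/d\le1/(2\sqrt m)$. By Markov's inequality, the trapdoor is parametric. Its hardness under privacy comes from the following fingerprinting bound.

\begin{proposition}[Special case of Lemma 6.2 of~\cite{KLSU19}]\label{prop:finger}
There is an absolute constant $c_*\in(0,1)$ with the following property. Suppose that a $(1,c_*/n)$-DP mechanism, given $n$ samples from $\kappa_p$, outputs $\widehat p\in[\frac13,\frac23]^d$ with $\E\|\widehat p-p\|_2^2\le c_*d$ for every $p\in[\frac13,\frac23]^d$. Then $n\ge c_*\sqrt d$.
\end{proposition}

\begin{lemma}\label{lem:cube}
Let $c_1=c_*/4$, and suppose that the points $x_{j,b}$ are $\beta$-shattered. A private mechanism that estimates $T_\kappa$ to error $c_1\beta$ with probability at least $0.9$, from $n$ samples of any $\kappa\in\cK$, has $n=\Omega(\sqrt d)$.
\end{lemma}

\begin{proof}
Let $\nu=T_{\kappa_p}-T_{\kappa_q}$, and take $f,g\in\cF$ that realize the sign pattern of $\nu$ and its opposite. Then $\sum_x\nu(x)(f(x)-g(x))\ge2\beta\|\nu\|_1$, and hence
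\[
\dF(T_{\kappa_p},T_{\kappa_q})\ge\beta\|\nu\|_1=2\beta\|p-q\|_1/d .
\]
Replace the output by a nearest $T_{\kappa_{\widehat p}}$ with $\widehat p\in[\frac13,\frac23]^d$. This at most doubles the error, so $\|\widehat p-p\|_1\le c_1d$ with probability at least $0.9$.

Repeat on $t=\lceil4\ln(1/c_1)\rceil$ disjoint samples. Return an estimate that is within $\ell_1$-distance $2c_1d$ of more than half of the estimates, or the first estimate if there is none. By Fact~\ref{fact:hoeffding}, its $\ell_1$-error is at most $3c_1d$ except with probability $c_1$. Its expected squared $\ell_2$-error is therefore at most $4c_1d=c_*d$. We fix $c_0=\min\{10^{-8},c_*/t\}$. Proposition~\ref{prop:finger} then applies and gives $tn\ge c_*\sqrt d$.
\end{proof}

A single cube trapdoor already shows that a large finite hiding dimension is costly.

\begin{lemma}\label{lem:finite-lb}
If $36/(c_1\beta)^2\le h<\infty$, there is a class learnable with $O(1/\alpha^2)$ samples for which every private learner with error $c_1\beta/8$ needs $\Omega\bigl(\sqrt{\min\{h,\fat_\beta\}}\bigr)$ samples.
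\end{lemma}

\begin{proof}
Let $d=\lfloor\min\{h,\fat_\beta\}/2\rfloor$. The claim is trivial if $d=0$. Otherwise, take the cube trapdoor on $2d$ points that are $\beta$-shattered. Of the $2^h$ distributions in Definition~\ref{def:hd}, at least $2^h-2d\ge2^d$ avoid these points. They provide a key of width $r=1/\sqrt h$. Since $4\cdot c_1\beta/8+3r\le c_1\beta$, Lemmas~\ref{lem:decode} and~\ref{lem:cube} give the lower bound.

For the non-private learner, let $m\ge10$ and draw $4m$ samples. With probability at least $0.99$, they reveal $m$ samples from $\kappa_p$. Let $\widehat p$ be the mean of these, clipped to $[\frac13,\frac23]^d$. We have $\mathrm{KL}(\kappa_{\widehat p}\|\kappa_p)\le\frac92\|\widehat p-p\|_2^2$, so Pinsker's inequality gives $\TV(\kappa_{\widehat p},\kappa_p)\le\frac32\|\widehat p-p\|_2$. By~\eqref{eq:key}, \eqref{eq:cube} and $r\le1/\sqrt d$,
\[
\dF(D_{\kappa_{\widehat p}},D_{\kappa_p})\le2\|\widehat p-p\|_2/\sqrt d .
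\]
The right side has expectation at most $1/\sqrt m$, and Markov's inequality finishes the proof.
\end{proof}

\paragraph{Batch trapdoors.}
These are defined only when $\fat_\beta<\infty$ for all $\beta>0$. In that case, Fact~\ref{fact:uc} gives sample sizes $B_1\le B_2\le\cdots$ such that the empirical distribution of $B_j$ samples from any $P$ is within $2^{-j}$ of $P$ with probability at least $0.99$.

Enumerate $\Dz=\{P_1,P_2,\dots\}$, and let $Y_k$ be the union of the supports of $P_1,\dots,P_k$. The $k$-th batch trapdoor has alphabet
\[
Z=\{(j,y):1\le j\le k,\ y\in Y_k^{B_j}\}\ \cup\ \{P_1,\dots,P_k\}.
\]
The payload of $(j,y)$ is the empirical distribution of $y$, and the payload of the symbol $P_i$ is $P_i$. The family $\cK$ has one member $\kappa_P$ for each $P\in\{P_1,\dots,P_k\}$. To sample from it, draw an integer $J\ge1$ with $\PP[J>j]=4^{-j}$. If $J\le k$, output $(J,y)$ with $y\sim P^{\otimes B_J}$. Otherwise output the symbol $P$. Since empirical distributions are unbiased, $T_{\kappa_P}=P$.

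This trapdoor is parametric too. Given $m$ samples, output $P$ if that symbol appears, and otherwise output the payload of the first sample with the largest $J$. There is nothing to prove for $m<5$, so take $j\ge0$ with $4^j\le m/5<4^{j+1}$. Some sample has $J>j$, except with probability at most $e^{-5}<0.01$. Given this, the error is at most $2^{-j-1}<\sqrt{5/m}$ with probability at least $0.99$.

\paragraph{The class $\cH^*$.}
Suppose that $h=\infty$. List all cube trapdoors, and all batch trapdoors if they are defined, so that each appears infinitely often. Call the position $\ell$ of an entry its \emph{level}, and let $Z_\ell$ be its alphabet. For $\ell=1,2,\dots$ in turn, choose a finitely supported key of width
\[
r_\ell=\frac{1}{\ell\sqrt{|Z_\ell|}}
\]
that avoids the supports of all earlier keys and of all payloads of level at most $\ell$.

This is possible because the set $Y$ to be avoided is finite. Take $2^d\ge|Z_\ell|+|Y|$ distributions from Definition~\ref{def:hd} with $1/\sqrt d\le r_\ell/2$. Discard the at most $|Y|$ of them that meet $Y$, and condition each of the others on a finite set of mass at least $1-r_\ell/4$.

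We let $\cH^*$ be the union of the associated classes over all levels.

\begin{lemma}\label{lem:star}
The class $\cH^*$ is learnable with $O(1/\alpha^2)$ samples. If it has a private learner with error $c_1\beta/8$ and $n$ samples, then $\fat_\beta=O(n^2)$.
\end{lemma}

\begin{proof}
Let the target $D_\kappa$ have level $\ell$, and draw $4m$ samples, where $m\ge10$. With probability at least $0.99$, at least $m$ of them come from $R_\kappa$. No sample can fall in a key of higher level. So the learner identifies $\ell$ as the highest level whose key is hit, and it obtains $m$ samples from $\kappa$.

Let $\widehat T$ be the parametric estimate from these samples, and let $\widehat\kappa$ be their empirical distribution. We have $\E\,\TV(\widehat\kappa,\kappa)\le\frac12\sqrt{|Z_\ell|/m}$. By~\eqref{eq:key} and Markov's inequality, $\dF(R_{\widehat\kappa},R_\kappa)\le25/\sqrt m$ with probability at least $0.98$. Thus $\frac12(\widehat T+R_{\widehat\kappa})$ has error at most $25/\sqrt m$ with probability at least $0.95$.

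For the second claim, take any $2d$ points that are $\beta$-shattered. Their cube trapdoor appears at some level with $r_\ell\le c_1\beta/6$. Lemmas~\ref{lem:decode} and~\ref{lem:cube} give $d=O(n^2)$.
\end{proof}

\subsection{Private Learning when Keys Cannot be Hidden}\label{sec:upper}

Finite hiding dimension restricts only distributions with disjoint supports, and only at one scale. The next lemma turns it into control of overlapping distributions at every scale.

\begin{lemma}\label{lem:envelope}
Let $h<\infty$, $\gamma=1/\sqrt{h+1}$ and $\eta\in(0,\frac12]$. There is a number $C\ge1$ with $\log C=O(h^{3/2}\log^2(1/\eta))$ and the following property. For every set $\cB\subseteq\Delta(\cX)$ of $\dF$-diameter at most $\gamma\eta/2$, there is a measure $\mu$ on $\cX$ of mass at most $C$ such that
\[
\|(Q-\mu)_+\|_1\le\eta\qquad\text{for all }Q\in\cB .
\]
\end{lemma}

\begin{proof}
Put $K=2^{h+1}$. By the definition of $h$, any $K$ distributions with disjoint supports include two at distance greater than $\gamma$. Set
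\[
\theta=\frac{\gamma}{48},\qquad A=\frac{4K}{(\theta\eta)^3},\qquad J=\Bigl\lceil\frac{2\ln(1/\eta)}{\theta}\Bigr\rceil,\qquad C=A^J .
\]
Then $\log C$ satisfies the stated bound, and $(1+\theta)^J\ge1/\eta$.

Let $Q$ be a random member of $\cB$ that takes finitely many values. Write $\bar Q=\E Q$ and
\[
\tau(t)=\E\Bigl[Q\bigl(\{x:Q(x)>t\,\bar Q(x)\}\bigr)\Bigr].
\]
We claim that $\tau(C)\le\eta$. Suppose not. We will find $K$ distributions with disjoint supports that are too close to each other.

\emph{Finding a gap.} The function $\tau$ is nonincreasing, $\tau(1)\le1$, and $\tau(A^J)>\eta$. So there is an $a=A^j$, with $0\le j<J$, such that $\tau(a)\le(1+\theta)\tau(aA)$. Put $w=\tau(a)>\eta$. Split $Q$ into low, middle and high parts by restricting it to the sets
\[
\{Q\le a\bar Q\},\qquad\{a\bar Q<Q\le aA\bar Q\},\qquad\{Q>aA\bar Q\}.
\]
The mean $L$ of the low part has mass $1-w$. The middle part has expected mass at most $\theta w$.

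\emph{Averaging.} Draw $2K$ independent groups, each consisting of $g=\lceil a/(\theta\eta)^2\rceil$ independent copies of $Q$. Write the average of group $i$ as $S_i=L_i+M_i+H_i$, according to the three parts. The low part of $Q$ has second moment at most $a\bar Q(x)^2$ at $x$. Hence
\[
\E\|L_i-L\|_1\le\sum_x\sqrt{a\bar Q(x)^2/g}=\sqrt{a/g}\le\theta\eta .
\]
Let $H_i'$ be the restriction of $H_i$ to the points where $H_{i'}=0$ for all $i'\ne i$. The measures $H_i'$ have disjoint supports. By Markov's inequality, the high part of one copy of $Q$ is positive at a given point with probability at most $1/(aA)$. Since the groups are independent,
\[
\E\|H_i-H_i'\|_1\le\frac{2Kg}{aA}\le\theta\eta .
\]
So $e_i=\|S_i-L-H_i'\|_1$ has expectation at most $3\theta w$. Fix an outcome with $\sum_ie_i\le6K\theta w$. In this outcome, at least $K$ indices have $e_i\le6\theta w$.

\emph{Cancelling the common part.} Let $i$ be one of these indices. The signed measure $S_i-L$ has total mass $w$, so the mass of $H_i'$ is within $e_i$ of $w$, and in particular is positive. Let $R_i$ be $H_i'$ normalized to a distribution. Then $\|S_i-L-wR_i\|_1\le2e_i\le12\theta w$. The averages $S_i$ lie in the convex hull of $\cB$, which has the same diameter as $\cB$. For any two of our indices, it follows that
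\[
w\,\dF(R_i,R_{i'})\le\dF(S_i,S_{i'})+24\theta w\le\frac{\gamma\eta}2+\frac{\gamma w}2\le\gamma w .
\]
This contradicts the choice of $K$ and proves the claim.

\emph{One measure for all of $\cB$.} The measures of mass at most $C$ form a convex set that is compact under pointwise convergence. On this set, $\mu\mapsto\|(Q-\mu)_+\|_1$ is convex, and it is continuous by dominated convergence. For each random $Q$ as above, the claim shows that $\mu=C\bar Q$ has $\E\|(Q-\mu)_+\|_1\le\eta$. By Fact~\ref{fact:minimax}, for each finite subset of $\cB$ there is one $\mu$ that works for all of its members. By compactness, one $\mu$ works for all of $\cB$.
\end{proof}

To use the lemma, we need to select privately from measures that share a common part, even when that part is a tiny fraction of their mass.

\begin{lemma}\label{lem:select}
Let $\Lambda\ge1$ and $k=\lceil400\ln(\Lambda/\delta)/\eps\rceil$. There is an $(\eps,\delta)$-DP mechanism whose input entries are $k$ measures on $\Dz$, each of mass at most $\Lambda$, with the following guarantee. Let $G\subseteq\Dz$, and let $p$ be a finite measure on $\Dz$ of mass at least $0.8$, both unknown to the mechanism. Call a measure $\lambda$ \emph{good} if it is supported in $G$ and $\|(p-\lambda)_+\|_1\le0.01$. If the inputs are independent and each is good with probability at least $0.9$, then the output lies in $G$ with probability at least $0.9$.
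\end{lemma}

\begin{proof}
Let the inputs be $\lambda_1,\dots,\lambda_k$. Give $\Dz\times(0,\infty)$ the product of counting measure and Lebesgue measure, which we call area. Let $N(o,t)=|\{i:\lambda_i(o)\ge t\}|$, and define weights
\[
W(o)=\int_0^\infty e^{\eps N(o,t)/2}\,\mathbf 1[N(o,t)>k/2]\,dt,\qquad W(\bot)=\frac{4\xi}\delta,\qquad\text{where }\xi=2\Lambda e^{\eps(k+2)/4}.
\]
The integral of $N$ is at most $k\Lambda$, so the region $\{N>k/2\}$ has area at most $2\Lambda$. Thus the total weight $V$ is finite. The mechanism samples from $W/V$ and replaces $\bot$ by a default output.

Changing one input changes $N$ by at most $1$ at each point. Let $W'$ and $V'$ be the new weights and their total. Where both counts exceed $k/2$, the integrands differ by a factor of at most $e^{\eps/2}$. Where only one does, its integrand is at most $e^{\eps(k+2)/4}$. Hence $W(E)\le e^{\eps/2}W'(E)+\xi$ for every set $E$ of outputs, and the same holds with $W$ and $W'$ exchanged. Since $\xi\le\delta V/4$, we get $V'\le(e^{\eps/2}+\delta/4)V$. Therefore
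\[
\frac{W(E)}V\le e^{\eps/2}\Bigl(e^{\eps/2}+\frac\delta4\Bigr)\frac{W'(E)}{V'}+\frac\delta4\le e^\eps\,\frac{W'(E)}{V'}+\delta ,
\]
which proves privacy.

For accuracy, note that $k\ge250$. By Fact~\ref{fact:hoeffding}, at least $0.8k$ inputs are good with probability at least $0.99$. Assume this holds. Every $o\ne\bot$ of positive weight is then in the support of a good input, and so lies in $G$.

The region $\{(o,t):t\le p(o)\}$ has area at least $0.8$. Within it, each good input has $\lambda_i(o)<t$ on an area of at most $0.01$. So the points missed by more than $0.1k$ good inputs have area at most $0.1$, and $N\ge0.7k$ on an area of at least $0.7$. The probability of $\bot$ is therefore at most
\[
\frac{4\xi/\delta}{0.7\,e^{0.35\eps k}}\le\frac{19\Lambda}{\delta}\,e^{-\eps k/10}\le0.01 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:upper}
Suppose that $h<\infty$ and that $\cH$ is learnable with sample complexity $n(\cdot)$. Let
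\[
m=n(\alpha/3),\qquad r=\min\Bigl\{\frac\alpha3,\ \frac1{400\,m\sqrt{h+1}}\Bigr\}.
\]
Then $\cH$ has an $(\eps,\delta)$-DP learner with error $\alpha$ and sample size
\begin{equation}\label{eq:upper}
n(r)\cdot O\Bigl(\frac{m\,h^{3/2}\log^2(2m)+\log(1/\delta)}{\eps}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\cA$ be the learner with error $\alpha/3$, and put $\eta=1/(100m)$. For each $P\in\Dz$, the ball $\cB(P,r)$ has diameter at most $\gamma\eta/2$. Fix a measure $\mu_P$ for this ball from Lemma~\ref{lem:envelope}, and define a measure on $\Dz$ by
\[
\lambda_P(o)=\mathbf 1\bigl[\dF(o,P)\le2\alpha/3\bigr]\sum_{y\in\cX^m}\mu_P^{\otimes m}(y)\,\PP[\cA(y)=o].
\]
Its mass is at most $\Lambda=C^m$.

Split the data into $k$ blocks of size $n(r)$, with $k$ as in Lemma~\ref{lem:select}. On each block, run the learner with error $r$ to get an estimate $P$, and pass $\lambda_P$ to the mechanism of that lemma. The result is $(\eps,\delta)$-DP and has sample size~\eqref{eq:upper}.

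Let $D\in\cH$ be the target and let $G=\Dz\cap\cB(D,\alpha)$. Let $p$ be the output law of $\cA$ on $D^{\otimes m}$, restricted to $\cB(D,\alpha/3)$. It has mass at least $0.9$. It suffices to show that $\lambda_P$ is good whenever $\dF(P,D)\le r$.

In that case, since $r\le\alpha/3$, the indicator in $\lambda_P$ vanishes outside $G$ and equals $1$ on the support of $p$. Since $D\in\cB(P,r)$, the measure $D'=\min\{D,\mu_P\}$ has mass at least $1-\eta$. Its $m$-fold product lies below both $D^{\otimes m}$ and $\mu_P^{\otimes m}$. Hence
\[
\|(p-\lambda_P)_+\|_1\le\|D^{\otimes m}-(D')^{\otimes m}\|_1\le m\eta=0.01 .\qedhere
\]
\end{proof}

\subsection{From One Class to All Distributions}\label{sec:complete}

Our reduction will simulate each sample of a batch trapdoor from a large block of real samples. A value of $\delta$ that is small compared with the inverse number of blocks may then be too large for the total sample size. So we first show how to reduce $\delta$.

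\begin{lemma}\label{lem:amplify}
Let $U$ be countable, let $M:U^n\to\Dz$ be private, and let $\alpha>0$. There is an $(\eps,\delta)$-DP mechanism $M'$ on $O(n^2\log(1/\delta)/\eps)$ entries with the following property for all $\nu\in\Delta(U)$ and $P\in\Delta(\cX)$. If $M$, on samples from $\nu$, lands in $\cB(P,\alpha)$ with probability at least $0.8$, then $M'$, on samples from $\nu$, lands in $\cB(P,3\alpha)$ with probability at least $0.9$.
\end{lemma}

\begin{proof}
Let $N=\lceil n^2/c_0\rceil$ and $q=n/N$. For $S\in U^N$, let $\lambda_S$ be the output law of $M$ on $n$ entries of $S$ drawn without replacement. For $S\sim\nu^{\otimes N}$, the mean $\bar\lambda=\E\lambda_S$ is the output law of $M$ on $\nu^{\otimes n}$. We first show that $\lambda_S$ is usually close to $\bar\lambda$.

Fix an index $i$. Write $\lambda_S=(1-q)a+qb$, where $a$ is the law given that $i$ is not drawn and $b$ is the law given that it is. Note that $a$ does not depend on the $i$-th entry. Replacing $i$ by a random undrawn index couples the two cases so that the inputs to $M$ differ in at most one entry. Thus $\|(b-ea)_+\|_1\le c_0/n$.

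Let $\lambda'=(1-q)a+q\min\{b,ea\}$. Then $|\lambda'-a|\le2qa$, so $(\sqrt{\lambda'}-\sqrt a)^2\le4q^2a$ pointwise. Also $(\sqrt{\lambda_S}-\sqrt{\lambda'})^2\le\lambda_S-\lambda'=q(b-ea)_+$. Together these give
\[
\bigl\|\sqrt{\lambda_S}-\sqrt a\bigr\|_2^2\le8q^2+2qc_0/n .
\]
Summing over $i$ and applying Fact~\ref{fact:es} to each output $o$, we obtain
\[
\sum_o\mathrm{Var}\sqrt{\lambda_S(o)}\le8n^2/N+2c_0\le10c_0 .
\]
Let $S'$ be an independent copy of $S$. By convexity and Cauchy--Schwarz,
\[
\E\,\TV(\lambda_S,\bar\lambda)\le\E\,\TV(\lambda_S,\lambda_{S'})\le\E\bigl\|\sqrt{\lambda_S}-\sqrt{\lambda_{S'}}\bigr\|_2\le\sqrt{20c_0}<0.001 .
\]
So $\TV(\lambda_S,\bar\lambda)\le0.01$ with probability at least $0.9$.

Let $\widetilde\lambda_S$ be the restriction of $\lambda_S$ to those $o$ with $\lambda_S(\cB(o,2\alpha))>1/2$. On the event above, $\lambda_S(\cB(P,\alpha))\ge0.79$. The restriction then keeps every point of $\cB(P,\alpha)$ and no point outside $\cB(P,3\alpha)$. Thus $\widetilde\lambda_S$ is good in the sense of Lemma~\ref{lem:select}, with $G=\Dz\cap\cB(P,3\alpha)$ and with $p$ the restriction of $\bar\lambda$ to $\cB(P,\alpha)$. The mechanism $M'$ applies that lemma, with $\Lambda=1$, to the measures $\widetilde\lambda_S$ of disjoint blocks.
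\end{proof}

\begin{lemma}\label{lem:complete}
Suppose that $h=\infty$ and that $\cH^*$ is privately learnable with sample complexity $\pi(\cdot)$. Then, for an absolute constant $c>0$ and every $\alpha$, the class $\Delta(\cX)$ has an $(\eps,\delta)$-DP learner with error $33\alpha$ and sample size
\begin{equation}\label{eq:complete}
\poly\Bigl(\pi(\alpha),\ \pi\bigl(c/\sqrt{\pi(\alpha)}\bigr)\Bigr)\cdot\frac{\log(1/\delta)}\eps .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:star}, $\fat_\beta=O(\pi(c_1\beta/8)^2)$ for all $\beta\in(0,1)$. So the batch trapdoors are defined and appear in $\cH^*$. Put $n=\pi(\alpha)$, $j^*=\lceil\log_4(100n)\rceil$ and $B=B_{j^*}$. Since $2^{-j^*}\ge1/(20\sqrt n)$, Fact~\ref{fact:uc} gives $B\le\poly(n,\pi(c/\sqrt n))$. We regard the data as entries from the countable set $U=\cX^B$, which we call blocks.

\emph{Finitely many targets.} Fix $k\ge j^*$. The $k$-th batch trapdoor appears at a level with $r_\ell\le\alpha/3$. By Lemma~\ref{lem:decode}, a private mechanism estimates any $P\in\{P_1,\dots,P_k\}$ to error $5\alpha$ from $n$ samples of $\kappa_P$, with probability at least $0.9$.

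We simulate each of its inputs from one block. Draw $J$ as in the trapdoor, put $j=\min\{J,j^*\}$, and form the symbol $(j,y)$ from the first $B_j$ points of the block. Points outside $Y_k$ are replaced by a fixed point of $Y_k$. This defines a private mechanism $M_k:U^n\to\Dz$. On data from $P$, the simulation is exact unless some $J$ exceeds $j^*$, which has probability at most $n4^{-j^*}\le0.01$. So $M_k$ has error at most $5\alpha$ with probability at least $0.89$ for each $P\in\{P_1,\dots,P_k\}$.

\emph{Passing to the limit.} We may assume that $\cF$ is countable. Indeed, $\cF$ has a countable subset that is dense under pointwise convergence, and by dominated convergence this subset defines the same $\dF$. View each output $Q$ as the point $(\E_Qf)_{f\in\cF}$ of the compact metrizable space $[0,1]^\cF$. Since $U^n$ is countable, a diagonal argument gives a subsequence of $k$ along which the law of $M_k(S)$ converges weakly for every $S\in U^n$. Let $M_\infty(S)$ have the limiting law.

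For neighboring $S,S'$ and continuous $\phi:[0,1]^\cF\to[0,1]$, we have
\[
\E\,\phi(M_k(S))\le e\,\E\,\phi(M_k(S'))+c_0/n .
\]
This inequality passes to the limit. It extends to indicators of Borel sets, which such $\phi$ approximate in $L_1$ of the sum of the two limiting laws. So $M_\infty$ is private.

Now let $P\in\Dz$. On data from $P$, the output laws of the $M_k$ are finite mixtures with fixed weights, so they converge weakly to that of $M_\infty$. The set
\[
E_P=\bigl\{u\in[0,1]^\cF:\ |u_f-\E_Pf|\le5\alpha\text{ for all }f\in\cF\bigr\}
\]
is closed. By the portmanteau theorem, $M_\infty$ lands in $E_P$ with probability at least $0.89$.

Let $M$ run $M_\infty$ to get $u$, and output the first $Q\in\Dz$ with $u\in E_Q$, or a default if there is none. For every target $P\in\Dz$, it has error at most $10\alpha$ with probability at least $0.89$. An arbitrary $P\in\Delta(\cX)$ is within total variation $\min\{\alpha,0.01/(nB)\}$ of a member of $\Dz$. So on every target, $M$ has error at most $11\alpha$ with probability at least $0.88$.

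Finally, apply Lemma~\ref{lem:amplify} to $M$. The resulting learner has error $33\alpha$ and uses $O(Bn^2\log(1/\delta)/\eps)$ samples. Changing one sample changes one block, so it is $(\eps,\delta)$-DP.
\end{proof}

\subsection{The Main Theorem and Its Consequences}\label{sec:final}

We now combine the two sides.

\begin{theorem}\label{thm:main}
Let $\cF$ be a family of $[0,1]$-valued functions on a countable set $\cX$, with hiding dimension $h$.
\begin{enumerate}
\item If $h<\infty$, every class that is learnable in $\dF$ is privately learnable in $\dF$, with the sample bound~\eqref{eq:upper}.
\item If $h=\infty$, there is a class $\cH^*$, learnable in $\dF$ with $O(1/\alpha^2)$ samples, with the following properties.
\begin{enumerate}
\item A private learner for $\cH^*$ with error $c_1\beta/8$ needs $\Omega(\sqrt{\fat_\beta})$ samples. None exists if $\fat_\beta=\infty$.
\item If $\cH^*$ is privately learnable, then so is $\Delta(\cX)$, with the sample bound~\eqref{eq:complete}.
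\end{enumerate}
\end{enumerate}
Consequently, every learnable class is privately learnable if and only if $h<\infty$ or $\Delta(\cX)$ is privately learnable. This equivalence remains true if all sample complexities are required to be polynomial in $1/\alpha$.
\end{theorem}

\begin{proof}
Part 1 is Lemma~\ref{lem:upper}. Part 2 is Lemmas~\ref{lem:star} and~\ref{lem:complete}.

If $h<\infty$, every learnable class is privately learnable by Part 1. If $\Delta(\cX)$ is privately learnable, so is each of its subclasses. Conversely, suppose that every learnable class is privately learnable and that $h=\infty$. Then $\cH^*$ is privately learnable, and Part 2(b) applies.

The polynomial version follows in the same way. The class $\cH^*$ has polynomial sample complexity, and the bounds~\eqref{eq:upper} and~\eqref{eq:complete} are polynomial in $1/\alpha$ and $\log(1/\delta)$ whenever $n(\cdot)$ and $\pi(\cdot)$ are polynomial in $1/\alpha$.
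\end{proof}

\begin{remark}
The hiding dimension also determines the size of the cost up to a polynomial. Suppose that $h<\infty$ and that $\fat_\beta=\infty$ for a constant $\beta$. Consider classes learnable with $O(1/\alpha^2)$ samples, and fix a sufficiently small constant error. By Lemmas~\ref{lem:finite-lb} and~\ref{lem:upper}, their worst-case private sample complexity lies between $\Omega(h^{1/2})$ and $O(h^{5/2})$. We do not determine the exponent.
\end{remark}

In what follows, we say that \emph{the conjecture holds} for a metric if every class learnable in it is privately learnable in it.

\begin{corollary}[Wasserstein distance]\label{cor:w}
\begin{enumerate}
\item Let $(\cX,\rho)$ be a countable metric space of diameter at most $1$. The conjecture holds for $W_1$ if and only if $\cX$ is totally bounded or, for some $r>0$, the balls of radius $r$ have uniformly bounded cardinality.
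\item On $[0,1]^s$ with the $\ell_\infty$ metric, there is a class learnable in $W_1$ with $O(1/\alpha^2)$ samples whose private learners need $\Omega((c/\alpha)^{s/2})$ samples, for an absolute constant $c>0$.
\item On $\mathbb R$, there is a class learnable in $W_1$ with $O(1/\alpha^2)$ samples that has no private learner with error $c$, for an absolute constant $c>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
On a space of diameter at most $1$, $W_1$ equals $\dF$ for the $1$-Lipschitz functions into $[0,1]$. For $\beta\le1/2$, the functions $(2\beta-\rho(\cdot,S))_+$ show that every finite $2\beta$-separated set is $\beta$-shattered.

For the first claim, suppose that all balls of some radius $r\le1$ have at most $b$ points. Let $Q_1,\dots,Q_K$ have disjoint supports $S_1,\dots,S_K$, and put $f_i=(r-\rho(\cdot,S_i))_+$. Then $\E_{Q_i}f_i=r$, and $\sum_if_i\le br$ pointwise. If $K\ge2b$, some $i$ has $\E_{Q_1}f_i\le r/2$, so $\dF(Q_1,Q_i)\ge r/2$. Thus $h<\infty$ and the conjecture holds. If $\cX$ is totally bounded, rounding to a finite net and releasing a noisy histogram learns all distributions privately. If neither condition holds, point masses in small balls give $h=\infty$, and an infinite separated set gives $\fat_\beta=\infty$ for some $\beta$. The conjecture then fails by Theorem~\ref{thm:main}.

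For the second claim, take the rational points of the cube. Here $h=\infty$ and $\fat_\beta\ge(2\beta)^{-s}$ for $\beta\le1/2$. The lower bound also covers learners with outputs on the real cube, since these outputs can be rounded.

For the third claim, take $\cX=\mathbb Q$ with $\rho(x,y)=\min\{|x-y|,1\}$. Construct $\cH^*$ using only the cube trapdoors with $x_{j,b}=2j+b$, and with keys that are point masses in $[0,1]$. The payload points are $\frac12$-shattered for every $d$. As in Lemma~\ref{lem:star}, no private learner has error $c_1/16$ in $\dF$, and so none does in the larger, untruncated distance $W_1$. The upper bounds~\eqref{eq:key} and~\eqref{eq:cube} also hold for $W_1$, because they move mass by distances of at most $r$ and $1$, respectively. So the non-private learner of Lemma~\ref{lem:star} keeps its guarantee in $W_1$.
\end{proof}

\begin{corollary}[Set systems]
If $\cF\subseteq\{0,1\}^\cX$, the conjecture holds for $\dF$ if and only if $\cF$ has finite hiding dimension or finite Littlestone dimension.
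\end{corollary}

\begin{proof}
If the Littlestone dimension is finite, $\Delta(\cX)$ has $(\eps,\delta)$-DP learners with sample size polynomial in $1/\alpha$, $1/\eps$ and $\log(1/\delta)$; see~\cite[Corollary 1.2]{GGKM21} and~\cite[Theorem 1]{BLM20}. If it is infinite, then for every $k$ the family $\cF$ induces all thresholds on some $k$ points~\cite{ALMM19}. Learning all distributions on $k$ ordered points in Kolmogorov distance, with small constant error, small constant $\eps$ and $\delta=o(1/n^2)$, needs $n=\Omega(\log^*k)$ samples~\cite{BNSV15}. By Lemma~\ref{lem:amplify}, $\Delta(\cX)$ is then not privately learnable. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}[Invariant metrics]
Let $\cX=\mathbb Q^s$, and let $\cF$ be closed under composition with the maps $x\mapsto tx+y$, for rational $t>0$ and $y\in\mathbb Q^s$. The conjecture holds for $\dF$ if and only if $\dF\ge a\,\TV$ for some $a>0$, or $\Delta(\cX)$ is privately learnable.
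\end{corollary}

\begin{proof}
If $\dF\ge a\,\TV$, then $h\le1/a^2$. By Theorem~\ref{thm:main}, it remains to show that $h=\infty$ when there is no such $a$.

Fix $d$, and take $P,Q$ with $\dF(P,Q)<d^{-3/2}\TV(P,Q)$. Normalize the positive and negative parts of $P-Q$, and condition them on large finite sets. This gives $Q_0,Q_1$ with finite disjoint supports and $\dF(Q_0,Q_1)\le d^{-3/2}$. Let $Y$ be the union of their supports.

Choose positive rationals $t_1,\dots,t_d$ that grow fast enough for $(y_1,\dots,y_d)\mapsto\sum_it_iy_i$ to be injective on $Y^d$. For $z\in\{0,1\}^d$, let $R_z$ be the law of $\sum_it_iy_i$, where the $y_i\sim Q_{z_i}$ are independent. The $R_z$ have disjoint supports. Changing one bit of $z$ moves $R_z$ by at most $d^{-3/2}$, as we see by conditioning on the other summands and using the invariance of $\cF$. So all pairwise distances are at most $1/\sqrt d$, and $h\ge d$.
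\end{proof}

\begin{corollary}[Marginals]
Let $\cX=\mathbb N\times Y$, and let $\dF$ be the total variation distance between the marginals on $\mathbb N$. If $Y=\{0,1\}^b$, then $b\le h\le b+1$ and the conjecture holds. If $Y=\mathbb N$, it fails.
\end{corollary}

\begin{proof}
Here $\cF$ consists of all $[0,1]$-valued functions of the first coordinate, so $\fat_{1/2}=\infty$. Point masses with the same first coordinate are at distance zero. This gives $h\ge b$ in the first case and $h=\infty$ in the second.

For the upper bound, take $2^d$ distributions with disjoint supports, where $d\ge b+2$. Each integer lies in the support of at most $2^b$ of their marginals. So the marginal of the first distribution gives mass at most $1/4$ to the support of some other marginal. These two distributions are at distance at least $3/4>1/\sqrt d$. Both conclusions now follow from Theorem~\ref{thm:main}.
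\end{proof}

\appendix

\section{Standard Facts}\label{sec:facts}

The first two facts are the Hoeffding and Efron--Stein inequalities; see~\cite{BLM13}.

\begin{fact}\label{fact:hoeffding}
If $k$ independent events each have probability at least $p$, and $t>0$, then the probability that at most $(p-t)k$ of them occur is at most $e^{-2t^2k}$.
\end{fact}

\begin{fact}\label{fact:es}
Let $Y$ be a bounded function of independent random variables $X_1,\dots,X_N$. For each $i$, let $Y_i$ be a bounded function of the variables other than $X_i$. Then $\mathrm{Var}(Y)\le\sum_i\E(Y-Y_i)^2$.
\end{fact}

The next fact is a case of the minimax theorem~\cite{Sio58}.

\begin{fact}\label{fact:minimax}
Let $g_1,\dots,g_k$ be continuous convex functions on a compact convex subset of a topological vector space. If every convex combination of them has minimum at most $\eta$, then there is a point at which all of them are at most $\eta$.
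\end{fact}

The last fact is the uniform convergence theorem for real-valued classes~\cite{ABCH97}.

\begin{fact}\label{fact:uc}
There is an absolute constant $c>0$ with the following property. Let $\alpha\in(0,\frac12]$, and suppose that $v=\max\{1,\fat_{c\alpha}\}$ is finite. Then, for every $P\in\Delta(\cX)$, the empirical distribution of $O(v\log^2(v/\alpha)/\alpha^2)$ samples from $P$ is within $\dF$-distance $\alpha$ of $P$ with probability at least $0.99$.
\end{fact}

\end{document}
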